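# False Alarms in Least-Cost Estimation for Discrete Event Systems: A Trichotomy for Transitive Cost Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers least-cost estimation in discrete event systems whose observations may be deleted, inserted, or substituted at positive costs. Li, Hadjicostis, Wu, and Li showed that, for a fixed cost table, the smallest budget that keeps an observer indefinitely confused is computable in polynomial time. When finite, it is at most quadratic in the number of states. We study the smallest budget that makes their least-cost estimate report a fault that has not occurred. We classify all transitive cost tables, i.e., those in which corrupting a symbol repeatedly produces no new outcome. Depending on an explicit condition on the table, deciding whether this budget is finite is elementary, Ackermann-complete, or undecidable. When any of three observable events can be deleted at unit cost and nothing else can be altered, the problem is Ackermann-complete and the budget has no primitive recursive bound in the number of states. When only one of two events can be deleted, the problem is undecidable and the budget has no computable bound. Undecidability also holds for the three nontransitive tables that illustrate the original framework. All lower bounds are unconditional and hold for live, diagnosable plants.

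## I. Introduction

State estimation and fault diagnosis in discrete event systems (DESs) infer the activity of a plant from a stream of sensor readings [1]. When readings may be lost or forged, many behaviors can explain the same stream. An estimator can retain all of them, as in robust diagnosis [2], or act on the most plausible one, as in maximum likelihood diagnosis [3].

The work of Li, Hadjicostis, Wu, and Li [4] contains both approaches. It assigns a positive cost to each deletion, insertion, and substitution. Its first part computes the least cost at which each state explains a received sequence, so that states and faults can be ranked. Its second part studies an observer that retains every explanation within a budget, and computes the smallest budget $C_{min}$ that keeps this observer indefinitely confused. The verifier used for this purpose has at most $4|X|^2$ states, where $X$ is the state set of the plant. Hence a finite $C_{min}$ is at most $4|X|^2c_{max}$, where $c_{max}$ is the largest individual cost.

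This paper asks how far the budget analysis of the second part extends to the estimator of the first. We ask whether an attacker can alter a fault-free observation so that every cheapest explanation contains a fault, and how large a budget this may require.

The question is related to weighted automata. Krob [5] proves that comparing min-plus automata is undecidable. The authors of [6] give a proof in which a run becomes cheaper by detecting an error in a counter computation, and we use this idea. These results do not settle our question, since the weights here come from one fixed table, an unaltered symbol is always free, and an explanation can rewrite the encoded computation.

For the usual edit distance, the work in [7] decides whether one regular language can be repaired into another at bounded cost, and [8] treats given thresholds. The study in [9] computes the asymptotic repair cost per symbol, using the fact that mutually reachable states have boundedly different costs. We use a one-sided form of that fact. Our problem is an exact comparison of two unbounded costs, and to our knowledge it has not been classified.

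The paper makes three contributions.

1) If every observable event can be deleted, the problem is reduced to Petri net reachability. It is therefore decidable, whatever the other entries of the table.

2) A simulation of counter machines by attack costs gives Ackermann-hardness for one explicit class of tables and undecidability for another. The budgets then have no primitive recursive bound and no computable bound, respectively.

3) Every transitive table outside these two classes is shown to have elementary complexity and an elementary budget bound.

## II. Background and Preliminaries

A plant is a nondeterministic finite automaton (NFA) $G=(X,\Sigma,\delta,X_0)$ with $n=|X|$ states, observable events $\Sigma_o\subseteq\Sigma$, and unobservable fault events. Its language is live, and it has no cycle of unobservable events.

Let $L_N\subseteq\Sigma_o^*$ be the set of observations of its fault-free strings, and $L_F$ the set of observations of its strings that contain a fault. The language $L_N$ is prefix-closed and has an NFA over $\Sigma_o$ with at most $n$ states, all accessible and accepting. The language $L_F$ has an NFA with at most $2n$ states. A *factor* of a string is a contiguous substring.

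**Definition 1.** Let $\Gamma=\Sigma_o\cup\{\varepsilon\}$. A *cost table* lists *corruptions* $x\to y$, with $x\ne y$ in $\Gamma$, and gives each a positive integer cost, at most $c_{max}$. The sets of deletable and insertable events are $\Sigma_D=\{\sigma\mid\sigma\to\varepsilon\}$ and $\Sigma_I=\{\sigma\mid\varepsilon\to\sigma\}$.

**Definition 2.** An *alignment* of $u$ with $w$ is a sequence of columns $(x,y)$ whose first components spell $u$ and whose second components spell $w$. Each column is a corruption or a free *copy* $(\sigma,\sigma)$. We write $u\Rightarrow w$ if an alignment exists. The least total cost of aligning a string of $L_N$ with $w$ is $d_N(w)$, which is $\infty$ if there is no such alignment. The value $d_F(w)$ is defined in the same way from $L_F$.

Alignments are the matching sequences of [4]. In particular, no symbol is corrupted twice. The *span* of a nonempty factor of $u$ or $w$ is the interval of columns from its first symbol to its last.

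**Definition 3.** A table is *transitive* if $\Rightarrow$ is transitive on $\Gamma$. It is *reversible* if $\Rightarrow$ is an equivalence relation on $\Gamma$.

On $\Gamma$, the relation $x\Rightarrow y$ means $x=y$, $x\to y$, or $x\to\varepsilon\to y$. Every table without substitutions is transitive, as is every table whose alignment costs obey the triangle inequality.

**Definition 4.** A *counter machine* is a finite directed graph with an initial and a final vertex and $h\ge1$ counters. Each edge is an *update* by a vector $e\in\{-1,0,1\}^h$ or a *test* of one counter. For a path $\tau_1\cdots\tau_l$ from the initial to the final vertex, let $E_j(k)$ be the sum of the updates of counter $j$ on $\tau_1\cdots\tau_k$. The path is *valid* if, for all $j$,

- (V1) $E_j(k)\ge0$ for all $k$;
- (V2) $E_j(k)=0$ whenever $\tau_k$ tests counter $j$;
- (V3) $E_j(l)=0$.

Existence of a valid path is undecidable for $h=2$ [10]. For machines without tests and with $h$ part of the input, it is the Petri net reachability problem. That problem is in the class ACKERMANN [11] and is complete for it [12], [13]. This class is closed under primitive recursive reductions, and its complete problems are not primitive recursive [14]. A bound is *elementary* if it is a tower of exponentials of fixed height.

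## III. False Alarms under Attacks

Throughout, $\Sigma_o$ and the cost table are fixed.

**Definition 5.** A string $w$ is a *false alarm* if $d_F(w)<d_N(w)<\infty$. The *false alarm budget* $C_{fa}(G)$ is the least $d_N(w)$ over all false alarms, or $\infty$ if there is none. Let $B(n)$ be the largest finite value of $C_{fa}$ over plants with at most $n$ states, or $0$ if there is none.

Thus a false alarm can be produced from a fault-free run, yet all its cheapest explanations contain a fault. The estimator of [4], applied to the plant with fault labels, returns this ranking for every cost bound $C\ge d_N(w)$.

**False Alarm Problem.** Given a plant $G$, decide whether $C_{fa}(G)<\infty$.

**Example 1.** Let $\alpha\to\beta$, at cost one, be the only corruption. Let $L_N$ and $L_F$ be the prefix-closures of $\alpha\alpha\beta\gamma^*+\beta\beta\gamma^*$ and $\beta\beta\alpha\gamma^*$. No string of $L_F$ is a false alarm. However, $d_F(\beta\beta\beta)=1$ and $d_N(\beta\beta\beta)=2$, so $C_{fa}=2$. The attacker succeeds with a string that the plant cannot generate.

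**Proposition 1.** Whether $C_{fa}(G)\le C$ can be decided in time $(C+2)^{O(n)}$. Hence, if $B$ has a computable (primitive recursive) upper bound, the False Alarm Problem is decidable (primitive recursive). If the problem is decidable, then $B$ is computable.

*Proof.* For each state of the two NFAs, record the least cost of explaining the received string, truncated at $C+1$. These vectors form a deterministic automaton with at most $(C+2)^{3n}$ states. Search it for a vector with $d_F<d_N\le C$. An upper bound on $B(n)$ can then be used as $C$. For the last claim, enumerate the plants with at most $n$ states. One fault event and one other unobservable event suffice. ∎

**Proposition 2.** If the table is reversible or $\Sigma_I=\Sigma_o$, the False Alarm Problem is in PSPACE and $B(n)\le2^{O(n)}$.

*Proof.* We first show that
$$u\Rightarrow w\ \text{ and }\ d_N(w)<\infty\quad\text{imply}\quad d_N(u)<\infty.\tag{1}$$
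If $\Sigma_I=\Sigma_o$, then $d_N$ is always finite, since $\varepsilon\in L_N$. If the table is reversible, erase the symbols equivalent to $\varepsilon$ and replace the others by their equivalence classes. Then $u\Rightarrow w$ holds exactly when $u$ and $w$ have the same image, which gives (1).

Let $w$ be a false alarm and let $u\in L_F$ attain $d_F(w)$. Then $u\notin L_N$, and $d_N(u)<\infty$ by (1). Conversely, any $u\in L_F\setminus L_N$ with $d_N(u)<\infty$ is a false alarm.

The strings with finite $d_N$ have an NFA with at most $n$ states. The strings $u$ just described therefore have an NFA with at most $2n^22^n$ states, which can be searched in polynomial space. A cheapest alignment never deletes the labels of a whole cycle consecutively, so $d_N(u)\le(|u|+1)nc_{max}$. A shortest $u$ gives the bound on $B$. ∎

**Definition 6.** A *trap* is a set $\Theta$ with $\Sigma_I\subseteq\Theta\subsetneq\Sigma_o$ and $|\Theta|\ge2$ such that no substitution leads from $\Theta$ to $\Sigma_o\setminus\Theta$.

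**Proposition 3.** If the table is transitive, $\Sigma_D=\Sigma_o$, and there is no trap, then the False Alarm Problem has elementary complexity and $B$ has an elementary bound.

*Proof.* For a strongly connected component $S$ of the NFA for $L_N$, let $\Theta_S$ be the set of events $\sigma$ such that $\lambda\Rightarrow\sigma$, where $\lambda$ is $\varepsilon$ or labels a transition inside $S$. This set contains $\Sigma_I$ and, by transitivity, is closed under substitutions. Hence $\Theta_S=\Sigma_o$ or $|\Theta_S|\le1$.

If some $\Theta_S=\Sigma_o$, any string can be produced by walking to $S$ and within $S$, deleting all unwanted labels. Then (1) holds, and the proof of Proposition 2 applies.

Otherwise, a path visits at most $n$ components, each of which produces a power of one symbol. Every $w$ with $d_N(w)<\infty$ thus has the form $\sigma_1^{m_1}\cdots\sigma_{2n}^{m_{2n}}$. Fix $\sigma_1,\dots,\sigma_{2n}$. Let $R_N(\mathbf m,k)$ say that some string of $L_N$ has an alignment of cost $k$ with this string, and define $R_F$ likewise. These relations are linear images of the symbol-count sets of regular languages. By Parikh's theorem [15], they have Presburger formulas that can be constructed in elementary time. Now $C_{fa}$ is the least $k$ such that, for some choice of the $\sigma_i$,
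$$\exists\mathbf m\,\exists k'\,\big[R_N(\mathbf m,k)\wedge R_F(\mathbf m,k')\wedge\forall k''\,(R_N(\mathbf m,k'')\rightarrow k'<k'')\big].$$
Presburger quantifier elimination takes elementary time [16]. It decides whether such a $k$ exists and gives an elementary bound on the least one. ∎

## IV. Verification under Arbitrary Deletions

In this section every observable event is deletable, and the table need not be transitive. A least cost can then increase by only a bounded amount along a path of the plant. We store the slack in these inequalities in the places of a Petri net.

**Theorem 1.** If $\Sigma_D=\Sigma_o$, the False Alarm Problem is in ACKERMANN.

*Proof.* Let $Q$ be the state set of the NFA for $L_N$, and write $p\leadsto q$ if $q$ is reachable from $p$, allowing $p=q$. Let $\pi_w(q)$ be the least cost of aligning with $w$ the label of a path from an initial state to $q$. Let $T_\sigma(p,q)$ be the least cost of aligning with $\sigma$ the label of a path from $p$ to $q$. Then $d_N(w)=\min_q\pi_w(q)$ and
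$$\pi_{w\sigma}(q)=\min_p\,\big(\pi_w(p)+T_\sigma(p,q)\big).\tag{2}$$
Moreover, $T_\sigma(p,q)<\infty$ implies $p\leadsto q$.

Put $\Delta=nc_{max}$. Call a vector $Y$ *smooth* if $Y(q)\le Y(p)+\Delta$ whenever $p\leadsto q$. Since any path can be deleted, each $\pi_w$ is smooth and $\pi_\varepsilon\le\Delta$. Constant vectors are smooth, and smoothness is preserved by pointwise minima, pointwise maxima, and adding constants. Put $T'_\sigma=T_\sigma+\Delta$, and let $H$ bound all finite entries of the matrices $T'_\sigma$.

*1) The machine.* A nondeterministic machine holds $Y\in\mathbb N^Q$ and $\ell\in\mathbb N$, initially $\pi_\varepsilon$ and $0$. It guesses $w$ symbol by symbol. In its finite control it follows an alignment of a string of $L_F$ with $w$, adding the cost to $\ell$. It also follows an alignment of a string of $L_N$ with $w$, which certifies $d_N(w)<\infty$.

For each symbol $\sigma$, it adds $\Delta$ to $\ell$ and performs a *round* of zero or more steps. The control stores the increase $r(p)$ of each $Y(p)$ in the current round, truncated at $H+1$. A step chooses $U\subseteq Q$ and adds one to $Y(q)$ for all $q\in U$. It is allowed if the result is smooth and if, before the step,
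$$r(p)\le H\quad\text{and}\quad Y(q)+1\le Y(p)-r(p)+T'_\sigma(p,q)\tag{3}$$
for all $q\in U$ and all $p$ with $T'_\sigma(p,q)<\infty$. The machine accepts if both alignments are complete and $Y(q)>\ell$ for all $q$.

*2) Soundness.* Suppose a round leads from $Y$ to $Y'$. Then
$$Y'(q)\le Y(p)+T'_\sigma(p,q)\quad\text{for all }p,q.\tag{4}$$
If $q$ was raised, this is (3) at its last raise. Otherwise it follows from the smoothness of $Y$. By (2) and induction, the vector after $w$ is at most $\pi_w+|w|\Delta$. At acceptance $\ell\ge d_F(w)+|w|\Delta$, so $w$ is a false alarm.

*3) Completeness.* Let $w$ be a false alarm and put $\Lambda=\max(\Delta,d_F(w)+1)$. For each prefix $u$ of $w$, define the smooth vector $Y_u=\min(\pi_u,\Lambda)+|u|\Delta$. Then $Y_\varepsilon=\pi_\varepsilon$, and every entry of $Y_w$ exceeds $d_F(w)+|w|\Delta$. It suffices to show that one round can lead from $Y=Y_u$ to $Y'=Y_{u\sigma}$.

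By (2), these two vectors satisfy (4). By (2) and smoothness, $\pi_{u\sigma}+\Delta\ge\pi_u$, so $Y\le Y'$. The smooth vectors
$$Y^\theta=\max\big(Y,\min(Y',\theta)\big),\qquad\theta=0,1,2,\dots,$$
start at $Y$ and eventually equal $Y'$. From $\theta$ to $\theta+1$, coordinate $q$ rises exactly when $Y(q)\le\theta<Y'(q)$, and it then rises from $\theta$ to $\theta+1$.

For such a $q$ and any $p$ with $T'_\sigma(p,q)<\infty$, inequality (4) gives $\theta+1\le Y(p)+T'_\sigma(p,q)$. Consequently $Y^\theta(p)-Y(p)\le\max(0,\theta-Y(p))\le H$. Thus $r(p)$ is exact and (3) holds.

*4) Counters.* Keep counters for $\ell$, for each $Y(q)$, and for $Y(p)-Y(q)+\Delta$ whenever $p\leadsto q$. Smoothness is the nonnegativity of the last counters. Each counter condition in (3) bounds one of them from below by a constant, and is checked by subtracting that constant and adding it back.

To accept, decrement $\ell$ and all $Y(q)$ together any number of times, and decrement all $Y(q)$ once more. Then decrement freely all counters except $\ell$. The zero vector can be reached exactly when $Y(q)>\ell$ for all $q$.

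This is a counter machine without tests, constructed in exponential time. The theorem follows from [11]. ∎

## V. Simulation of Counter Machines by Attack Costs

**Definition 7.** A *potential* is a map $\varphi:\Gamma\to\mathbb Z$ such that $\varphi(\varepsilon)=0$, $\varphi$ takes both a positive and a negative value, and $\varphi(x)\ge\varphi(y)$ for every corruption $x\to y$, with strict inequality for at least one. It is extended additively to strings.

We treat two cases together. Neither requires transitivity.

- **Case P.** The table has a potential. We simulate machines with two counters and tests.
- **Case T.** The table has a trap and $\Sigma_D=\Sigma_o$. We simulate machines with any number of counters and no tests.

The faulty behavior will spell out a path of the machine. It contains factors that no tampered normal observation contains, which forces the faulty explanation to pay at a fixed rate. A normal explanation pays at the same rate, plus or minus a counter value. It can match the faulty explanation exactly when the path is invalid.

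**Proposition 4.** In either case there are distinct events $a,b$, a regular language $W$, a nonempty power $\rho$ of $b$, a corruption $s\to t$ of cost $\mu$, strings $f,f'$, and an integer $\nu\ge1$ with the following properties.

- (W1) $W$ is closed under factors and under $\Rightarrow$, and contains $aa$, $b$, $s$, $t$, and $f'$.
- (W2) If $v,v'\in W$, then $v\rho v'\in W$.
- (W3) Every corruption whose source lies in $W$ costs at least $\mu$.
- (W4) One corruption of cost $\nu$ turns $f$ into $f'$. Every alignment of $f$ with a string of $W$ contains a corruption of cost at least $\nu$. The string $f$ has at most two maximal runs of $a$.

*Proof.* In Case T, let $W=\Theta^*$, choose distinct $a,b\in\Theta$, and put $\rho=b$. Let $s\to t$ be a cheapest corruption with source in $\Theta\cup\{\varepsilon\}$. Let $f$ be an event outside $\Theta$, and let $f\to f'$ be its cheapest corruption into $\Theta\cup\{\varepsilon\}$, of cost $\nu$. Both corruptions exist because all events are deletable. The properties follow directly.

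In Case P, choose $a,b$ with $\varphi(a)>0>\varphi(b)$. Let $s\to t$ be a cheapest corruption. Let $x\to y$, of cost $\nu$, be a cheapest one that strictly lowers $\varphi$. With $\Phi=\max_\Gamma|\varphi|$ and $k=2\Phi+1$, put
$$f=a^kxa^k,\qquad f'=a^kya^k,\qquad K=\varphi(f)-1,\qquad\rho=b^K.$$
Let $W$ consist of the strings all of whose factors have potential at most $K$. It is regular, since an automaton can store the largest potential of a possibly empty suffix.

We have $K\ge k\varphi(a)\ge2\Phi$ and $\varphi(f')\le K$. Hence $W$ contains $f'$ and all strings of length at most two. If $v\Rightarrow w$, each factor of $w$ is aligned with a factor of $v$ of at least the same potential. This proves (W1).

A factor of $v\rho v'$ that contains the displayed $\rho$ has potential at most $K-K+K$. Any other factor consists of a factor of $v$ or $v'$ together with some copies of $b$. This proves (W2). Property (W3) holds by the choice of $s\to t$. Finally, an alignment of $f$ with a string of $W$ must lower the potential, which gives (W4). ∎

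By (W1) and (W2), strings of $W$ may be joined by any run of at least $|\rho|$ copies of $b$ without leaving $W$.

We now construct the plant. Fix a counter machine. We may assume that it has a path from the initial to the final vertex and that every such path starts with an update. For $-h\le i\le h$, define the *pattern*
$$z_i=aa\,\rho\,t\,\rho\,(a\rho)^{i+h+3}\,b,$$
and obtain $z'_i$ by replacing the displayed $t$ with $s$. Each pattern has at least four maximal runs of $a$. Let $\#_i(w)$ count the occurrences of $z_i$ in $w$, and put $A_i=\{v\in\Sigma_o^*\mid\#_i(v)=0\}$.

Let $M=1+\max_i|z_i|$. A *toll* is the string $\hat f=b^Mfb^M$, and its *core* is $f$. In Case P, the two *guards* are
$$g_1=b^{6M},\qquad g_2=b^{4M}ab^{4M}.$$
Each edge of the machine is encoded by a *block*:
$$\text{update by }e:\quad\hat f^{\,\mu}\,\Big(\prod_{j=1}^hz_j^{\nu(1+e_j)}z_{-j}^{\nu(1-e_j)}\Big)\,z_0^\nu,$$
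$$\text{test of counter }j:\quad b^M\,aa\,g_j\,aa\,b^M.$$
A *codeword* consists of the blocks of a path from the initial to the final vertex, then the *closing block* $\big(\prod_jz_jz_{-j}\big)z_0$, then any number of copies of $b$. Let $L_F$ be the prefix-closure of the set of codewords. With a bar denoting prefix-closure, put
$$L_N=W\cap\bigcup_{j=1}^h\big(A_jA_0\cup\overline{A_{-j}\,g_j\,A_0}\big)\quad\text{in Case P},$$
$$L_N=W\cap\bigcup_{j=1}^h\big(A_jA_0\cup A_{-j}\big)\quad\text{in Case T}.$$

Both languages are prefix-closed and have NFAs of size polynomial in the machine, with all states accepting. The plant starts in the NFA for $L_N$, whose initial state we take to have no incoming transition. A fault transition leads from that state to the NFA for $L_F$. There is no other unobservable transition.

The plant is live. Strings of $L_F$ can always be extended, and so can strings of $L_N$ that end inside a guard. Any other string of $L_N$ ends with a part in some $A_i$. It can be extended by $b$ unless this completes $z_i$. In that case it ends in $\rho$ and can be extended by $a$.

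The plant is also diagnosable in the sense of [1]. Every sufficiently long faulty observation begins with $b^Mf$, whereas $f\notin W$ and $L_N\subseteq W$.

**Proposition 5.**

1) In any string, distinct occurrences of the strings $z_i,z'_i$ are disjoint.

2) Let $w\in W$, and obtain $v$ by replacing some occurrences of patterns $z_i$ by the corresponding $z'_i$. Then $v\in W$, and $v$ aligns with $w$ at cost $\mu$ per replacement. If all occurrences of $z_i$ are replaced, then $v\in A_i$.

3) In a prefix of a codeword, the only occurrences of patterns are those displayed in the blocks.

*Proof.* 1) Each of these strings starts with $aa$, contains no other $aa$, and ends with $b$. Overlapping occurrences therefore start at the same position. However, none of the strings is a prefix of another. Indeed, neither of $\rho t\rho a$ and $\rho s\rho a$ is a prefix of the other, even if $s$ or $t$ is empty. For equal middle symbols and different indices, the last $b$ of the shorter string faces an $a$.

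2) Replacing $\rho t\rho$ by $\rho s\rho$ preserves membership in $W$, by (W1) and (W2). By 1), an occurrence of $z_i$ in $v$ is disjoint from all replacements, so it is an unreplaced occurrence in $w$.

3) An occurrence that starts in a displayed pattern equals it, by 1). An occurrence that starts in a toll or a test block starts with $a$ and is shorter than $M$, so it stays there. It would then have at most two runs of $a$, which is impossible. ∎

Consider the codeword of a path with $m$ updates. It contains $\mu m$ tolls. If $u_1$ consists of its first $k$ edge blocks and $u_2$ of the remaining edge blocks, then
$$\#_{\pm j}(u_1)+\#_0(u_2)=\nu\big(m\pm E_j(k)\big).\tag{5}$$

**Proposition 6.** If the machine has a valid path, the plant has a false alarm.

*Proof.* Take the codeword of this path that ends with the closing block, and obtain $w$ by replacing each core $f$ with $f'$. Then $d_F(w)\le\mu\nu m$. The string $w$ consists of pieces $aa$, $a$, $t$, and $f'$ separated by at least $|\rho|$ copies of $b$, so $w\in W$. Since $W\cap A_0\subseteq L_N$, Proposition 5 gives $d_N(w)<\infty$.

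Consider an alignment of some $v\in L_N$ with $w$. If a part of $v$ lying in $A_i$ is aligned with a part of $w$, the span of every $z_i$ in that part of $w$ contains a corruption. These spans are disjoint, and each corruption costs at least $\mu$ by (W3). We find at least $\nu m+1$ such spans for each possible form of $v$.

*a) $v\in A_jA_0$.* The alignment splits $w$ as $w_1w_2$. Within each block, all copies of $z_j$ precede all copies of $z_0$. In the block where the split falls, either all its copies of $z_j$ lie in $w_1$ or all its copies of $z_0$ lie in $w_2$. Thus the count is at least that of a split at a block boundary. The closing block contributes one. By (5) and (V1), the count is at least $\nu m+1$.

*b) $v\in A_{-j}g_jA_0$, in Case P.* Write $w=w_1w_gw_2$, where $g_j\Rightarrow w_g$. Call a symbol positive if its potential is positive. No positive symbol can be inserted, and $b$ can neither be deleted nor become positive. For $j=1$, the factor $w_g$ therefore has length at least $6M$ and no positive symbol. For $j=2$, it has length at least $8M$ and at most one positive symbol.

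Outside the guards, a run of nonpositive symbols of $w$ has length at most $2M$. Inside $g_2$ it has length at most $4M$. Hence, for $j=1$, the factor $w_g$ lies in a test block of counter 1.

Each guard is flanked by $aa$. A factor with at most one positive symbol thus has length at most $4M+1$ if it meets no guard, and at most $6M+1$ if it meets a guard $g_1$. Hence, for $j=2$, the factor $w_g$ lies in a test block of counter 2.

In both cases, (5), (V2), and the closing block give the count $\nu m+1$.

*c) $v\in A_{-j}g$, where $g$ is empty or, in Case P, a prefix of $g_j$.* If $g$ is empty, take $w_1=w$. Otherwise $w=w_1w_g$, where $w_g$ has at most one positive symbol and so lies within the last $z_0$. All copies of $z_{-j}$ lie in $w_1$. By (5) and (V3), the count is $\nu m+1$.

Therefore $d_N(w)\ge\mu\nu m+\mu>d_F(w)$. ∎

The converse must cover every string the attacker can produce, including strings in which the encoding is damaged.

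**Proposition 7.** If the machine has no valid path, the plant has no false alarm.

*Proof.* Let $d_N(w)<\infty$, so that $w\in W$ by (W1). Fix a prefix $u$ of a codeword and an alignment of $u$ with $w$, of cost $\kappa$. We show that $d_N(w)\le\kappa$.

Let $u$ contain $\theta$ complete cores. By (W4), the span of each contains a corruption of cost at least $\nu$. *Mark* one such corruption per core. Every unmarked corruption costs at least $\mu$ by (W3). Indeed, in Case P all symbols lie in $W$, and in Case T the only symbols of $u$ outside $W$ are the cores.

We claim that the span of each pattern in $w$ either consists of copies or contains an unmarked corruption. Suppose instead that it contains corruptions and that all of them are marked. The pattern is shorter than $M$, so its span cannot cross the padding $b^M$ of a toll. The span therefore lies within one toll and contains exactly one corruption. A toll has at most two runs of $a$, and one corruption adds at most one run. A pattern has at least four, which proves the claim.

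Now consider a factorization $u=u_1gu_2$ and an index $i$ of one of three kinds:

- (i) $i=j>0$ and $g=\varepsilon$;
- (ii) $i=-j$ and $g$ is the guard of a test block of counter $j$;
- (iii) $i=-j$ and $g=u_2=\varepsilon$.

Split the alignment accordingly, giving $w=w_1w_gw_2$. Take $w_g=\varepsilon$ in (i), and $w_1=w$ in (iii). Replace all copies of $z_i$ in $w_1$ by $z'_i$ to obtain $v_1$. Replace all copies of $z_0$ in $w_2$ by $z'_0$ to obtain $v_2$. Then $v_1gv_2\in L_N$, by Proposition 5 and, in (ii), by (W2).

Align $v_1gv_2$ with $w$ by undoing the replacements and reusing the given alignment of $g$ with $w_g$. By the claim, each replaced pattern is either copied from the corresponding part of $u$ or can be charged to an unmarked corruption in its own span. These corruptions are distinct and lie outside the alignment of $g$, which contains no marked corruption. The marked corruptions cost at least $\nu\theta$ in total. Hence
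$$d_N(w)\le\mu\big(\#_i(u_1)+\#_0(u_2)\big)+\kappa-\nu\theta.\tag{6}$$

Suppose first that $u$ does not reach the closing block. Use (i) with $u_1=\varepsilon$. Each update block has $\mu$ tolls before its $\nu$ copies of $z_0$. Thus $\mu\,\#_0(u)\le\nu\theta$, and (6) gives $d_N(w)\le\kappa$.

Otherwise $u$ contains the whole path and $\theta=\mu m$. The path is invalid, so some counter is negative after some edge, positive at one of its tests, or positive at the end. Use (i), (ii), or (iii), respectively, at that point. By (5), with at most one further pattern from the closing block,
$$\#_i(u_1)+\#_0(u_2)\le\nu(m-1)+1\le\nu m.$$
Again (6) gives $d_N(w)\le\kappa$. Minimizing over $u$ and the alignment yields $d_N(w)\le d_F(w)$. ∎

**Theorem 2.** The following hold even for plants that are diagnosable and whose only unobservable transition is a single fault transition.

1) If the table has a potential, the False Alarm Problem is undecidable and $B$ has no computable upper bound.

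2) If the table has a trap and $\Sigma_D=\Sigma_o$, the problem is ACKERMANN-complete, and $B$ is computable but has no primitive recursive upper bound.

*Proof.* Propositions 6 and 7 reduce the existence of a valid path to the False Alarm Problem. Apply [10] in Case P. In Case T, apply [12], [13], and Theorem 1. The statements about $B$ follow from Proposition 1, whose argument also applies to this class of plants. ∎

**Example 2.** None of Tables I–III in the arXiv version of [4] is transitive, but each has a potential. Set $\varphi=1$ on the events listed below and $\varphi=-1$ on the other events.

| Table in [4] | Corruptions | Events with $\varphi=1$ |
|---|---|---|
| I | $\alpha\to\beta,\ \alpha\to\varepsilon,\ \gamma\to\alpha,\ \varepsilon\to\beta$ | $\alpha,\gamma$ |
| II | $\alpha\to\beta,\ \beta\to\gamma,\ \zeta\to\gamma$ | $\alpha$ |
| III | $\alpha\to\gamma,\ \beta\to\alpha$ | $\beta$ |

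For each of these tables, a finite $C_{min}$ is $O(n^2)$, while no computable function of $n$ bounds the finite values of $C_{fa}$.

## VI. Classification of Transitive Cost Tables

It remains to show that the preceding results cover every transitive table.

**Proposition 8.** A transitive table that is not reversible and satisfies $\Sigma_I\ne\Sigma_o$ and $\Sigma_D\ne\Sigma_o$ has a potential.

*Proof.* We first find events $a\notin\Sigma_I$ and $b\notin\Sigma_D$ with $b\not\Rightarrow a$. Suppose that $b\Rightarrow a$ for all such events. No $a\notin\Sigma_I$ is deletable, since otherwise $b\Rightarrow a\Rightarrow\varepsilon$. No $b\notin\Sigma_D$ is insertable, since otherwise $\varepsilon\Rightarrow b\Rightarrow a$. Thus $\Sigma_D=\Sigma_I$.

The elements of $\Sigma_D\cup\{\varepsilon\}$ are then mutually related by $\Rightarrow$, and so are those of $\Sigma_o\setminus\Sigma_D$. By transitivity, no element of one set is related to an element of the other. The table is therefore reversible, a contradiction.

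Fix such $a$ and $b$. Let $\psi(x)=|\{y\in\Gamma\mid x\Rightarrow y\}|$ and, with brackets denoting indicators, put
$$\varphi(x)=\psi(x)-\psi(\varepsilon)+|\Gamma|\big([x\Rightarrow a]-[b\Rightarrow x]\big).$$
Since $1\le\psi\le|\Gamma|$, we have $\varphi(a)>\varphi(\varepsilon)=0>\varphi(b)$. By transitivity, each of $\psi(x)$, $[x\Rightarrow a]$, and $-[b\Rightarrow x]$ is nonincreasing along $\Rightarrow$.

As the table is not reversible, there are $x,y\in\Gamma$ with $x\Rightarrow y$ and $y\not\Rightarrow x$. Then $\psi(x)>\psi(y)$, so one of the corruptions leading from $x$ to $y$ strictly lowers $\varphi$. ∎

**Theorem 3.** Every transitive cost table falls into exactly one of the following classes.

1) The table is reversible, or $\Sigma_I=\Sigma_o$, or it has $\Sigma_D=\Sigma_o$ and no trap. The False Alarm Problem then has elementary complexity, and $B$ has an elementary bound.

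2) The table has $\Sigma_D=\Sigma_o$ and a trap. The problem is then ACKERMANN-complete, and $B$ is computable but has no primitive recursive bound.

3) The table is not reversible, $\Sigma_I\ne\Sigma_o$, and $\Sigma_D\ne\Sigma_o$. The problem is then undecidable, and $B$ has no computable bound.

*Proof.* The three conditions are exhaustive. Class 1 is covered by Propositions 2 and 3, class 2 by Theorem 2, and class 3 by Proposition 8 and Theorem 2. The three conclusions exclude one another. ∎

The class of a transitive table depends only on which corruptions are possible, and not on their costs.

**Example 3.** Suppose that deletions are the only corruptions. If $\Sigma_D=\Sigma_o$, the problem is elementary for $|\Sigma_o|\le2$ and ACKERMANN-complete for $|\Sigma_o|\ge3$. If $\emptyset\ne\Sigma_D\ne\Sigma_o$, it is undecidable. Thus, with at least two observable events, protecting one event against loss turns a decidable problem into an undecidable one. The table on $\{\alpha,\beta\}$ whose only corruption is $\alpha\to\beta$ is also in class 3. Adding $\beta\to\alpha$ puts the problem in PSPACE.

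## VII. Conclusions

We have determined, for every transitive cost table, whether the budget analysis of [4] extends to false alarms of the least-cost estimate. It extends with elementary complexity for one class of tables, only with Ackermannian complexity for a second, and not at all for the third. For every table, a prescribed budget can still be checked by Proposition 1. Exchanging the two branches of the plant in Section V gives the same undecidability and hardness results for missed detections, i.e., strings with $d_N(w)<d_F(w)<\infty$, without the claim of diagnosability.

Proposition 2 and Theorems 1 and 2 also apply to nontransitive tables that meet their hypotheses. The classification of the remaining nontransitive tables is left open, as is the exact complexity within the elementary class.
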